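\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ur}{U_{(r)}}
\newcommand{\Vr}{V_{(r)}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for the\\ Rank-Restricted Soft SVD Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-restricted soft SVD algorithm of Hastie et al.\ alternates ridge
regressions with small SVDs. A theorem of Panagoda, Berry and Antil states that
it converges once the signs in these SVDs settle, and that the limit is optimal
only if the signs on the two sides agree. Their argument treats singular vectors
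first and then reaches the singular values by perturbing a nonlinear fixed point
iteration. We give a shorter proof. To each retained singular value we attach an
error vector which satisfies an exact linear recursion, contractive from the
first step. This gives the vector and the value together. The argument needs no
assumption on the rank of the matrix or on gaps in its spectrum. We also prove
that the sign rule of Panagoda et al.\ reaches a global minimizer when the
retained singular values are distinct, and we show that the rule can fail when
they are not.
\end{abstract}

\noindent\textbf{Key words.} soft SVD, alternating ridge regression, subspace
iteration, linear convergence

\noindent\textbf{AMS subject classifications.} 65F55, 65F15, 65F22

\section{The Rank-Restricted Soft SVD Iteration}

Given $X\in\R^{n\times m}$, a rank $r\le p=\min\{m,n\}$ and a parameter
$\lambda>0$, we study the minimization of
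\begin{equation}\label{cost}
F(A,B)=\tfrac12\|X-AB^\top\|_F^2+\tfrac{\lambda}{2}\bigl(\|A\|_F^2+\|B\|_F^2\bigr),
\qquad A\in\R^{n\times r},\quad B\in\R^{m\times r}.
\end{equation}
Let $X=USV^\top$ be a reduced SVD, with singular values $s_1\ge\dots\ge s_p$ and
singular vectors $u_i,v_i$. Put $s_{p+1}=0$, let $\Ur,\Vr$ consist of the first
$r$ columns of $U,V$, and set
\[
d_i=(s_i-\lambda)^+,\qquad D=\diag(\sqrt{d_1},\dots,\sqrt{d_r}),\qquad
q=\#\{i\le r: s_i>\lambda\}.
\]
We call $s_1,\dots,s_q$ the \emph{retained} singular values. By
\cite[Theorem 2]{Hastie}, the pair $A_{\rm opt}=\Ur D$, $B_{\rm opt}=\Vr D$ is a
global minimizer of \eqref{cost}.

To find this pair without factoring $X$, Hastie, Mazumder, Lee and Zadeh
\cite{Hastie} proposed alternating ridge regressions, each followed by the SVD of
a matrix with $r$ columns. They remarked that convergence should follow as for
subspace iteration. Without the ridge term, alternating least squares is indeed
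subspace iteration \cite{ORU,STT}. With it, the computed singular values enter
the next step nonlinearly.

The closest earlier work is that of Panagoda, Berry and Antil \cite{PBA}. They
observed that the arbitrary signs in the inner SVDs can prevent convergence,
proposed a rule for fixing them, and described the limit and its cost in terms of
these signs \cite[Theorem 4.2]{PBA}. That theorem and the sign rule are theirs.
The contribution of this paper is a simpler proof.

\begin{algorithm}[ht]
\caption{Rank-Restricted Soft SVD \cite{Hastie}, with the sign rule of \cite{PBA}}
\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} $X$, $r$ and $\lambda$
\State Draw $L_0\in\R^{n\times r}$ with orthonormal columns and set $\Sigma_0=I$
\For{$j=0,1,2,\dots$}
  \State Let $X_j=X^\top$ if $j$ is even and $X_j=X$ if $j$ is odd
  \State Ridge regression: $C_{j+1}=X_jL_j\Sigma_j^{1/2}(\Sigma_j+\lambda I)^{-1}$
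  \State Reduced SVD: $C_{j+1}\Sigma_j^{1/2}=L_{j+1}\Sigma_{j+1}R_j^\top$
  \State Sign rule (optional): negate each column of $R_j$ with negative sum,
         and the same column of $L_{j+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Algorithm in Half Steps}

Algorithm \ref{alg} lists the two updates under one index. The regression
iterates are $B_{k+1}=C_{2k+1}$ and $A_{k+1}=C_{2k+2}$, and the \emph{balanced
factors} carried to the next regression are $L_j\Sigma_j^{1/2}$. Each $L_j$ has
orthonormal columns, each $R_j$ is orthogonal, and each $\Sigma_j$ is diagonal
with nonnegative, nonincreasing entries. Any valid SVD may be used at any step.
With $\varphi(t)=t/(t+\lambda)$, one half step and its transpose read
\begin{align}
L_{j+1}\Sigma_{j+1}R_j^\top&=X_jL_j\varphi(\Sigma_j),\label{step}\\
R_j\Sigma_{j+1}L_{j+1}^\top&=\varphi(\Sigma_j)L_j^\top X_{j+1}.\label{stepT}
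\end{align}
The random start enters only through the standing assumption that
\begin{equation}\label{generic}
\Ur^\top L_0\ \text{is invertible.}
\end{equation}
This holds with probability one for uniformly distributed $L_0$, since such an
$L_0$ is an orthonormalized Gaussian matrix $G$ and $\det(\Ur^\top G)$ is a
nonzero polynomial in $G$.

In the notation of \cite[(1.3)]{PBA},
\[
L_{2k}=U_kW_k,\qquad \Sigma_{2k}=D_k^2,\qquad
L_{2k+1}=\tilde U_k\tilde W_k,\qquad \Sigma_{2k+1}=\tilde D_k^2,
\]
where $W_k,\tilde W_k$ are sign matrices. The iteration sees only the products
$U_kW_k$ and $\tilde U_k\tilde W_k$, so the signs have meaning only after
$U_k,\tilde U_k$ are normalized. The normalization used in
\cite[Section 4]{PBA} is $U_k\to\Ur$, $\tilde U_k\to\Vr$. Thus the sign matrices
record the orientation of $L_j$ relative to the singular vectors of $X$. We use
the same convention on the retained columns, and justify it in
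Lemma \ref{signs}.

\subsection{Overview}

We work with $P_j=L_j\Sigma_jL_j^\top$, which does not depend on the signs. Let
$Q_j=\Ur$ for even $j$ and $Q_j=\Vr$ for odd $j$. Its $i$-th column $x_{j,i}$
satisfies $X_jx_{j,i}=s_ix_{j+1,i}$. Section \ref{vectors} contains the main step,
which is that $P_jx_{j,i}-d_ix_{j,i}\to0$ for $i\le q$. Section \ref{values}
shows that $P_j$ tends to zero in all other directions. In Section \ref{final} we
read off the limits
\[
A_*=\Ur D\tilde W_*,\qquad B_*=\Vr DW_*
\]
and their cost, arriving at the main result, Theorem \ref{main}.

Unmarked norms are Euclidean or spectral. Convergence is \emph{linear} if the
error is $O(\rho^j)$ for some $\rho<1$. We use Jensen's inequality, and Weyl's
inequality that the ordered eigenvalues of symmetric matrices $M,N$ differ by at
most $\|M-N\|$ \cite{HJ}. We also use the elementary fact that a nonnegative
sequence with $a_{j+1}\le\theta a_j+O(\gamma^j)$ for large $j$ is $O(\rho^j)$ for
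every $\rho>\max\{\theta,\gamma\}$.

\section{Convergence along the Singular Vectors}\label{vectors}

We first choose starting vectors in $\range L_0$ whose plain power iterates tend
to the singular vectors of $X$. This is a classical device in the analysis of
subspace iteration; see \cite[Chapter 5]{Saad}.

\begin{lemma}\label{power}
The SVD of $X$ can be chosen so that, for each $i\le r$ with $s_i>0$, there is
$y_0\in\range L_0$ for which the iterates $y_{j+1}=X_jy_j/s_i$ satisfy
\[
y_j-x_{j,i}=O(\gamma^j),\qquad\text{where }\gamma<1\text{ and }\gamma\le s_{r+1}/s_i .
\]
If $s_r>s_{r+1}$, every SVD has this property.
\end{lemma}

\begin{proof}
It suffices to make $y_0-u_i$ a sum of eigenvectors of $XX^\top$ whose
eigenvalues are at most $s_{r+1}^2$ and less than $s_i^2$. The $i$-th column of
$L_0(\Ur^\top L_0)^{-1}$ differs from $u_i$ by a vector orthogonal to
$u_1,\dots,u_r$, so it serves as $y_0$ unless $s_i=s_{r+1}$.

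Now consider the columns with $s_i=s_{r+1}>0$. Their components in the eigenspace
of $XX^\top$ for $s_{r+1}^2$ are linearly independent, since their inner products
with the corresponding $u_i$ form an identity matrix. Replace these columns by
linear combinations for which those components are orthonormal, and take the
components as the new $u_i$, with $v_i=X^\top u_i/s_i$.
\end{proof}

We fix such an SVD from now on. To see which error should be measured, consider
the scalar half step $t\mapsto s\varphi(t)$ with $d=s-\lambda>0$. It does not
contract $|t-d|$ uniformly, because $0$ is a repelling fixed point. It does
contract $|t^2-d^2|/t$ uniformly. Moreover, by the familiar reciprocal
substitution for linear fractional maps, $w=1/t$ obeys the simple rule
$w\mapsto(t+\lambda)w/s$. Both facts carry over to matrices, and $\Sigma_j$ never
has to be inverted.

\begin{lemma}\label{key}
Let $s>\lambda$, $d=s-\lambda$, $y_0\in\range L_0$ and $y_{j+1}=X_jy_j/s$. Define
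\[
w_0=L_0^\top y_0,\qquad w_{j+1}=\tfrac1sR_j^\top(\Sigma_j+\lambda I)w_j,\qquad
e_j=(\Sigma_j^2-d^2I)w_j .
\]
Then for all $j\ge0$,
\[
\|P_jy_j-d\,y_j\|\le\|e_j\|
\qquad\text{and}\qquad
\|e_{j+1}\|\le\frac{s+\lambda}{2s}\,\|e_j\|+s\,\|y_{j+2}-y_j\| .
\]
\end{lemma}

\begin{proof}
Applying \eqref{step} to $(\Sigma_j+\lambda I)w_j/s$ gives
$L_{j+1}\Sigma_{j+1}w_{j+1}=X_jL_j\Sigma_jw_j/s$. By induction,
\begin{equation}\label{yw}
y_j=L_j\Sigma_jw_j .
\end{equation}
Hence $P_jy_j-d\,y_j=L_j\Sigma_j(\Sigma_j+dI)^{-1}e_j$, which proves the first
inequality.

By \eqref{yw} and \eqref{stepT},
\[
R_j\Sigma_{j+1}^2w_{j+1}=R_j\Sigma_{j+1}L_{j+1}^\top y_{j+1}
=s\,\varphi(\Sigma_j)L_j^\top y_{j+2}.
\]
Subtract $d^2R_jw_{j+1}$ and use $L_j^\top y_j=\Sigma_jw_j$ to obtain
\[
R_je_{j+1}=\Bigl[s\,\Sigma_j\varphi(\Sigma_j)-\frac{d^2}{s}(\Sigma_j+\lambda I)\Bigr]w_j
+s\,\varphi(\Sigma_j)L_j^\top(y_{j+2}-y_j).
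\]
The bracket is a function of the diagonal matrix $\Sigma_j$. Since
$st-d(t+\lambda)=\lambda(t-d)$, this function factors as
\[
\frac{s^2t^2-d^2(t+\lambda)^2}{s(t+\lambda)}=h(t)\,(t^2-d^2),
\qquad
h(t)=\frac{t}{t+d}\cdot\frac{\lambda}{t+\lambda}+\frac{d}{t+d}\cdot\frac{\lambda}{s}.
\]
We therefore have the exact recursion
\begin{equation}\label{recursion}
R_je_{j+1}=h(\Sigma_j)\,e_j+s\,\varphi(\Sigma_j)L_j^\top(y_{j+2}-y_j).
\end{equation}
For $t\ge0$, the number $h(t)$ is a weighted average of $\lambda/(t+\lambda)\le1$
and $\lambda/s$. If $t\ge d$, both are at most $\lambda/s$. If $t\le d$, the
second has weight at least $\frac12$. Thus $0<h(t)\le\frac12(1+\lambda/s)$. As
$R_j$ is orthogonal and $0\le\varphi\le1$, the second inequality follows.
\end{proof}

\begin{theorem}\label{retained}
For each $i\le q$, $P_jx_{j,i}-d_ix_{j,i}\to0$ linearly.
\end{theorem}

\begin{proof}
Take $y_j$ from Lemma \ref{power} and $s=s_i$ in Lemma \ref{key}. Since
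$x_{j+2,i}=x_{j,i}$, we have $y_{j+2}-y_j\to0$ linearly. The same then holds for
$e_j$ and for $P_jy_j-d_iy_j$. By \eqref{step}, $\|P_j\|\le s_1$ for $j\ge1$, so we
may replace $y_j$ by $x_{j,i}$.
\end{proof}

\section{Convergence to the Thresholded Singular Values}\label{values}

Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of
$x_{j,1},\dots,x_{j,q}$. The matrix $P_j$ dies out on this complement, because of
the rank restriction when $q=r$ and because of the threshold when $q<r$.

\begin{lemma}\label{rest}
The numbers $\alpha_j=\|P_j\Pi_j\|$ tend to zero, and do so linearly if
$\lambda\notin\{s_1,\dots,s_r\}$.
\end{lemma}

\begin{proof}
Suppose $q=r$. By Lemma \ref{power} and \eqref{yw}, the distance from each column
of $Q_j$ to $\range L_j$ tends to zero linearly. Hence so does
\[
\|L_j^\top\Pi_j\|_F^2=r-\|L_j^\top Q_j\|_F^2=\|(I-L_jL_j^\top)Q_j\|_F^2,
\]
and $\alpha_j\le s_1\|L_j^\top\Pi_j\|$ for $j\ge1$.

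Suppose $q<r$, so that $s_{q+1}\le\lambda$. The function
$\tau\mapsto\varphi(\sqrt\tau)^2$ is concave, as its derivative is
$\lambda/(\sqrt\tau+\lambda)^3$. Jensen's inequality in an eigenbasis of $P_j$
gives $\|\varphi(P_j)z\|\le\varphi(\|P_jz\|)$ for unit vectors $z$, and so
$\|\varphi(P_j)\Pi_j\|\le\varphi(\alpha_j)$. The matrix $X_{j+1}\Pi_{j+1}$ has norm
$s_{q+1}$ and maps into $\range\Pi_j$. By \eqref{stepT},
\begin{equation}\label{alpha}
\alpha_{j+1}=\|\varphi(P_j)X_{j+1}\Pi_{j+1}\|
\le\frac{s_{q+1}\,\alpha_j}{\alpha_j+\lambda}.
\end{equation}
Since $\alpha_0\le1$, induction gives both $\alpha_j\le(s_{q+1}/\lambda)^j$ and
$\alpha_j\le\lambda/j$ for $j\ge1$.
\end{proof}

\begin{theorem}\label{gram}
We have $\delta_j:=\|P_j-Q_jD^2Q_j^\top\|\to0$ and $\|\Sigma_j-D^2\|\le\delta_j$.
The convergence is linear if $\lambda\notin\{s_1,\dots,s_r\}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{retained} on the span of $x_{j,1},\dots,x_{j,q}$, and
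Lemma \ref{rest} on its complement, where $Q_jD^2Q_j^\top$ vanishes. The bound on
$\Sigma_j$ is Weyl's inequality.
\end{proof}

\subsection{Explicit Rates}

This subsection is not needed for the main theorem. It shows that
\eqref{recursion} also gives explicit rates per half step.

\begin{proposition}\label{rates}
\textup{(a)} If $s_r>\max\{\lambda,s_{r+1}\}$, then $\delta_j=O(\rho^j)$ for every
$\rho>\max\{\lambda,s_{r+1}\}/s_r$.

\textup{(b)} If $i\le\ell\le r$ and $s_\ell>s_{\ell+1}$, then the distance from
$x_{j,i}$ to the span of the first $\ell$ columns of $L_j$ is $O(\rho^j)$ for
every $\rho>s_{\ell+1}/s_\ell$. For $\ell=r$ one may take $\rho=s_{r+1}/s_r$.
\end{proposition}

\begin{proof}
(a) In \eqref{recursion} with $s=s_i$ we have
$\|h(\Sigma_j)\|\to\max_{a\le r}h(d_a)\le\lambda/s_r$. The forcing term and
$\alpha_j$ are both $O((s_{r+1}/s_r)^j)$.

(b) Define $y_j,w_j$ as before with $s=s_i$, noting that \eqref{yw} needs only
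$s>0$. By Lemma \ref{power} it suffices to show $(\Sigma_jw_j)_a=O(\rho^j)$ for
$\ell<a\le r$, and there is nothing to show if $\ell=r$. Put
$\mu=\max\{\lambda,s_{\ell+1}\}$. We claim that for these $a$,
\[
(\Sigma_j)_{aa}=O\bigl((s_{\ell+1}/\mu)^j\bigr),\qquad
(w_j)_a=O(\tau^j)\quad\text{for every }\tau>\mu/s_\ell .
\]
The first bound is trivial if $s_{\ell+1}\ge\lambda$. Otherwise it follows from
\eqref{alpha}, with $\ell$ in place of $q$, and the min--max principle.

If $s_i\le\lambda$, the second bound follows from
$\|w_{j+1}\|\le(\|y_j\|+\lambda\|w_j\|)/s_i$. If $s_i>\lambda$, then
$h(d_b)\le\mu/s_\ell$ for all $b\le r$. For $b\le\ell$ this is clear from the
weighted average, and for $b>\ell$ it follows from
\[
h(t)=\frac{\lambda}{s_i}+\frac{t}{s_i}\cdot\frac{\lambda}{t+\lambda}\cdot
\frac{d_i-t}{d_i+t}\le\frac{t+\lambda}{s_i}.
\]
So $e_j=O(\tau^j)$ by \eqref{recursion}. Dividing its $a$-th entry by
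$(\Sigma_j)_{aa}^2-d_i^2\to d_a^2-d_i^2\ne0$ proves the claim. Multiplying the two
bounds completes the proof.
\end{proof}

Part (b) recovers the exponents in the intermediate result
\cite[Theorem 2.3]{PBA}, although for $\ell<r$ we do not claim the endpoint value
of $\rho$.

\section{Sign matrices and the limiting cost}\label{final}

It remains to pass from $P_j$ back to its factors.

\begin{lemma}\label{signs}
There are orthogonal matrices $\Omega_j$ commuting with $D$ such that
\begin{equation}\label{orient}
\text{the first $q$ columns of }\,L_j-Q_j\Omega_j\,\text{ tend to zero,}
\end{equation}
with error $O(\delta_j)$. If $s_1,\dots,s_q$ are distinct, each $\Omega_j$ can be
taken diagonal with entries $\pm1$.
\end{lemma}

\begin{proof}
From $P_jL_j=L_j\Sigma_j$ and Theorem \ref{gram} we get
$\|Q_jD^2Q_j^\top L_j-L_jD^2\|\le2\delta_j$. So for $i\le q$, the $i$-th column of
$L_j$ lies within $O(\delta_j)$ of the eigenspace of $Q_jD^2Q_j^\top$ for $d_i$.
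This eigenspace is spanned by the $x_{j,a}$ with $a\le q$ and $s_a=s_i$. Project
each of these $q$ columns onto its eigenspace and apply Gram--Schmidt. For large
$j$ this moves them by $O(\delta_j)$. The coordinates of the resulting vectors
form one orthogonal block for each distinct retained singular value. Complete
these blocks by $I_{r-q}$ to obtain $\Omega_j$.
\end{proof}

The \emph{sign matrices} of the run are $W_k=\Omega_{2k}$ and
$\tilde W_k=\Omega_{2k+1}$. At a repeated singular value, a sign is replaced by an
orthogonal block. We write $I_{p\times r}$ for the first $r$ columns of $I_p$ and
$I_{r\times p}$ for its transpose.

\begin{theorem}\label{main}
Let $X\in\R^{n\times m}$ and $\lambda>0$ be arbitrary, and let $L_0$ satisfy
\eqref{generic}.
\begin{enumerate}
\item[\textup{(a)}] If $W_k\to W_*$ and $\tilde W_k\to\tilde W_*$, then
$A_k\to A_*=\Ur D\tilde W_*$ and $B_k\to B_*=\Vr DW_*$, the balanced factors on
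each side converge, and
\begin{equation}\label{residual}
\|X-A_*B_*^\top\|_F
=\|S-(S-\lambda I)^+I_{p\times r}\tilde W_*W_*^\top I_{r\times p}\|_F .
\end{equation}
\item[\textup{(b)}] The limit in \textup{(a)} minimizes \eqref{cost} if and only
if $D\tilde W_*=DW_*$. When $\lambda<s_r$, this means $\tilde W_*W_*^\top=I$.
\item[\textup{(c)}] If $s_1,\dots,s_q$ are distinct and the sign rule is applied,
then the regression iterates and the balanced factors both converge to the
minimizer $(A_{\rm opt}W,B_{\rm opt}W)$, for some diagonal sign matrix $W$. The
convergence is linear if $\lambda\notin\{s_1,\dots,s_r\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\psi(t)=\sqrt t/(t+\lambda)$, so that $C_{j+1}=X_jL_j\psi(\Sigma_j)$ and
$s_i\psi(d_i)=\sqrt{d_i}$. By Theorem \ref{gram}, $\Sigma_j^{1/2}\to D$ and
$\psi(\Sigma_j)\to\psi(D^2)$. Both limits commute with $\Omega_j$ and vanish
outside their first $q$ diagonal entries. Hence \eqref{orient} gives
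\begin{equation}\label{factors}
L_j\Sigma_j^{1/2}=Q_jD\,\Omega_j+o(1),\qquad C_{j+1}=Q_{j+1}D\,\Omega_j+o(1).
\end{equation}
This proves the convergence. Also
$A_*B_*^\top=\Ur D^2\tilde W_*W_*^\top\Vr^\top$, which gives \eqref{residual}.

(b) The Frobenius norms of $A_*$, $B_*$ and $A_*B_*^\top$ do not depend on
$W_*,\tilde W_*$. Only the cross term of \eqref{cost} varies, so
\[
F(A_*,B_*)-F(A_{\rm opt},B_{\rm opt})
=\sum_{i\le q}s_id_i\bigl(1-(\tilde W_*W_*^\top)_{ii}\bigr).
\]
The rows of $W_*$ and $\tilde W_*$ are unit vectors. Thus every term is
nonnegative, and the sum vanishes exactly when their first $q$ rows agree.

(c) Fix $i\le q$. Let $z_j$ be the $i$-th column of $L_j$ and
$\varepsilon_j=(\Omega_j)_{ii}=\pm1$. By \eqref{orient},
$X_{j+1}z_{j+1}=\varepsilon_j\varepsilon_{j+1}s_iz_j+o(1)$. Apply \eqref{stepT} to
$z_{j+1}$ and sum the entries. Since $s_i\varphi(d_i)=d_i$, we find
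\[
(\Sigma_{j+1})_{ii}\sum_{a=1}^r(R_j)_{ai}=\varepsilon_j\varepsilon_{j+1}d_i+o(1).
\]
The sign rule makes the left side nonnegative, so
$\varepsilon_{j+1}=\varepsilon_j$ for all large $j$. Therefore $D\Omega_j$ is
eventually constant, and \eqref{factors} gives the stated limit. The errors in
\eqref{factors} are $O(\sqrt{\delta_j})$, which gives linear convergence.
\end{proof}

Parts (a) and (b) contain \cite[Theorem 4.2]{PBA}. Their proof uses only
$\Sigma_j\to D^2$ and \eqref{orient}, so it applies to any diagonal sign matrices
normalized as in that paper, and for these $W_*^\top=W_*$. The residual is written
there with $(S-\lambda I)^+S^2((S-\lambda I)^++\lambda I)^{-2}$ for general
$\lambda$. This matrix equals $(S-\lambda I)^+$ entry by entry, so
\eqref{residual} covers both of the formulas given there.

The distinctness hypothesis appears only in (c), and it cannot be dropped. Take
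$X=2I_2$, $\lambda=1$, $r=2$ and $L_0=I$. Then $\Sigma_j=I$ for all $j$, and
\eqref{step} reduces to $L_{j+1}=L_jR_j$ with $R_j$ an arbitrary orthogonal
matrix. The rotation $R$ through $\pi/6$ has positive column sums, so the choice
$R_j=R$ obeys the sign rule. It gives $B_{k+1}=R^{2k}$ and $A_{k+1}=R^{2k+1}$.
These do not converge, and $A_kB_k^\top=R$ differs from the optimal product $I$.

There is a simple remedy. By \eqref{factors}, the balanced factor
$L_{2k}\Sigma_{2k}^{1/2}$ and the regression $B_{k+1}$ computed from it carry the
same matrix $W_k$. The cost of this pair therefore tends to the minimum for every
$X$, with or without the sign rule.

\section{Conclusions and Further Questions}

The convergence theorem of Panagoda, Berry and Antil follows from the identity
\eqref{recursion} and a short bound in the discarded directions. The proof needs
no rank preservation lemma, no products of transition matrices and no induction
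over nested singular subspaces. It also avoids comparing the singular values with
an unperturbed nonlinear iteration, because the contraction in Lemma \ref{key}
holds whatever $\Sigma_j$ may be. In the matrix completion algorithm of
\cite{Hastie}, the matrix $X$ is imputed afresh after each half step. We do not
know whether a similar error vector contracts in that setting.

\begin{thebibliography}{9}

\bibitem{Hastie}
T.~Hastie, R.~Mazumder, J.~D. Lee, and R.~Zadeh,
\emph{Matrix completion and low-rank SVD via fast alternating least squares},
J. Mach. Learn. Res., 16 (2015), pp.~3367--3402. Theorem numbers refer to
arXiv:1410.2596.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson,
\emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{ORU}
I.~V. Oseledets, M.~V. Rakhuba, and A.~Uschmajew,
\emph{Alternating least squares as moving subspace correction},
arXiv:1709.07286, 2017.

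\bibitem{PBA}
M.~Panagoda, T.~Berry, and H.~Antil,
\emph{Convergence analysis of the rank-restricted soft SVD algorithm},
arXiv:2104.01473, 2021.

\bibitem{Saad}
Y.~Saad,
\emph{Numerical Methods for Large Eigenvalue Problems}, revised ed., SIAM, 2011.

\bibitem{STT}
A.~Szlam, A.~Tulloch, and M.~Tygert,
\emph{Accurate principal component analysis via a few iterations of alternating
least squares}, arXiv:1603.01765, 2016.

\end{thebibliography}
\end{document}
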